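# An Error Floor for Newton-type Federated Learning under Gaussian Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

`FedNewton` preconditions the global gradient by an average of local inverse Hessians. Its known guarantees require the covariate shift to vanish as the sample size grows. We ask what it can learn under a fixed shift, if the server combines its iterates in the best possible way. For ridge regression with Matérn kernels, we show that the best large-sample error after $T$ rounds is the Christoffel function of an explicit measure. This error tends to zero exactly when the measure is determined by its moments. Gaussian clients with different means and persistently different responses give an indeterminate measure, and hence an error floor. For two such clients at distance $\Delta$, we compute the floor and show that it lasts for $\exp\big((1+o(1))\Delta\sqrt{\tfrac12\log(1/\lambda)}\big)$ rounds, where $\lambda$ is the ridge parameter. The lower bound covers every protocol that combines local gradients through local inverse Hessians. `FedNewton` with explicit step sizes matches it.

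## 1 Introduction

Newton-type federated methods promise the accuracy of centralized training after a few rounds of communication. Anonymous (n.d.) studies one of them, `FedNewton`, for kernel ridge regression (KRR) with heterogeneous inputs and responses. That paper proves linear convergence when the local covariance operators are within $O(\lambda)$ of the global one.

Consistency requires $\lambda\to0$, whereas the differences between clients do not shrink as they collect data. A fixed federation therefore leaves the regime of this guarantee. One might expect step sizes, momentum or conjugate gradients to repair the method, since conjugate gradients solve every finite-sample problem exactly. This raises a question: *given unlimited data and the best possible acceleration, can more rounds make the error of `FedNewton` arbitrarily small?*

The answer depends on a classical moment problem. It is negative for Gaussian inputs with shifted means, the kind of shift used in the simulations of that paper. Our contributions are as follows.

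**1) A general criterion.** In the large-sample limit, a round multiplies the error pointwise by an explicit function. Acceleration removes the error if and only if an associated moment problem is determinate (Theorem 1).

**2) The height and duration of the floor.** For two Gaussian clients, we compute the error that remains (Theorem 2). We also find the number of rounds needed to go below it, with the sharp constant in the exponent (Theorem 3). This number exceeds every power of the logarithm of the sample size.

## 2 Problem Setup

Fix $m$ clients with positive weights $p_j$ summing to one. Client $j$ holds $n_j=p_jN$ independent examples
$$x\sim\rho_j,\qquad y=f_j^*(x)+\text{noise},$$
where $x\in\mathbb R^d$ and the noise is independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Let $\rho=\sum_jp_j\rho_j$ and $a_j=d\rho_j/d\rho$. The target is the pooled regression function $f^*=\sum_jp_ja_jf_j^*$, and $\|\cdot\|_2$ is the norm of $L^2(\rho)$.

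Let $\mathcal H_K$ be a reproducing kernel Hilbert space with feature map $\phi$. Set
$$\hat C_j=\frac1{n_j}\sum_{i}\phi(x_{ij})\otimes\phi(x_{ij}),\qquad \hat H_j=\hat C_j+\lambda I,\qquad \hat b_j=\frac1{n_j}\sum_iy_{ij}\phi(x_{ij}),$$
and let $\hat C,\hat H,\hat b$ be their $p$-weighted averages. The local, one-shot (DKRR) and centralized estimators are
$$\hat f_j=\hat H_j^{-1}\hat b_j,\qquad f^0=\sum_jp_j\hat f_j,\qquad \hat f=\hat H^{-1}\hat b .$$
We take $\lambda=N^{-\beta}$ with a fixed $\beta\in(0,1)$. This includes the usual choice $\beta=1/(2r+\gamma)$ for source and capacity exponents with $2r+\gamma>1$.

## 3 Federated Newton Methods with Acceleration

With step sizes $\eta_t$, a round of `FedNewton` computes
$$f^t=f^{t-1}-\eta_t\sum_jp_j\hat H_j^{-1}\big(\hat Hf^{t-1}-\hat b\big).\tag{1}$$
The original method has $\eta_t=1$. Put $A=\sum_jp_j\hat H_j^{-1}\hat H$ and $\hat e=f^0-\hat f$. Then $f^T-\hat f=\prod_{t\le T}(I-\eta_tA)\hat e$. Any choice of step sizes, momentum or conjugate-gradient coefficients gives a model in
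$$\mathcal K_T=\{\hat f+q(A)\hat e:\ \deg q\le T,\ q(0)=1\}.$$
For two clients we allow more.

**Definition 1** (Newton-span protocol). *The server starts with $\hat f_1,\hat f_2$ and may form affine combinations of models at any time. In each round it first requests local gradients at any models it holds. It then has the clients apply their inverse Hessians to any linear combinations of past gradients. Finally it adds multiples of the replies to its models. All coefficients may depend on the entire data set and on $f^*$.*

**Proposition 1** (Reachable models). *Let $m=2$, $R=\hat H_2^{-1}\hat H_1$ and $\hat g=(\hat f_1-\hat f_2)/2$. After $T$ rounds, every Newton-span protocol outputs a model in*
$$\mathcal V_T=f^0+\operatorname{span}\{R^k\hat g:\ |k|\le T\}\supseteq\mathcal K_T .$$

This follows by induction. The gradient of client $j$ at $f$ is $\hat H_j(f-\hat f_j)$, and $\hat H_i^{-1}\hat H_j\in\{I,R,R^{-1}\}$.

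## 4 Main Results

### 4.1 Notations and Assumptions

Define
$$h=\sum_j\frac{p_j}{a_j}\ge1,\qquad \bar f=\sum_jp_jf_j^*,\qquad e=\bar f-f^*.$$
The quantity $h(x)-1$ is the $\chi^2$ divergence of the client weights from their posterior given $x$. The function $e$ is the limiting bias of DKRR. It vanishes unless both covariate shift and concept shift are present. Let $\mu$ be the image of the measure $e^2\,d\rho$ under $h$. We call $\mu$ *determinate* if no other positive measure on $\mathbb R$ has the same moments.

**Assumption 1** (Kernel). *$K(x,x)\le1$, and $\mathcal H_K$ is the Sobolev space $H^\tau(\mathbb R^d)$, $\tau>d/2$, with an equivalent norm.*

**Assumption 2** (Federation). *The $f_j^*$ are bounded and Lipschitz. The $a_j$ have versions on $\mathbb R^d$ with $\sum_jp_ja_j=1$ and $\log a_j$ Lipschitz. Moreover, $\int\|x\|\,d\rho<\infty$ and $\int h^kd\rho<\infty$ for every $k$.*

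Matérn and Laplace kernels satisfy Assumption 1. Gaussian inputs with a common nonsingular covariance satisfy the conditions on the inputs in Assumption 2.

### 4.2 General Heterogeneous Setting

**Theorem 1.** *Under Assumptions 1 and 2, the following hold as $N\to\infty$.*

*(a) For every fixed polynomial $q$, $\hat f+q(A)\hat e\to f^*+q(h)e$ in $L^2(\rho)$, in probability.*

*(b) If $\mu$ has infinite support, then for fixed $T$, in probability,*
$$\min_{f\in\mathcal K_T}\|f-f^*\|_2^2\ \longrightarrow\ \mathcal E(T):=\min_{\deg q\le T,\ q(0)=1}\int q^2d\mu .$$
*Moreover, $\lim_{T\to\infty}\mathcal E(T)=0$ if and only if $\mu$ is determinate.*

*(c) There are deterministic step sizes and $T=N^{o(1)}$ such that $\|f^T-\hat f\|_2\le1/N$ with probability tending to one.*

With unit steps, the limiting squared error is $\int(1-s)^{2t}d\mu(s)$. It tends to zero exactly when $h<2$ almost everywhere on $\{e\ne0\}$. Large local samples therefore do not overcome every fixed shift, contrary to the suggestion in Remark 7 of Anonymous (n.d.).

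If $h$ is bounded, then $\mu$ is determinate and acceleration repairs the method. Gaussian shifts behave differently.

**Corollary 1.** *Under Assumptions 1 and 2, let $\rho_j=\mathcal N(\xi_j,I_d)$ with distinct means, numbered so that $\Delta=\|\xi_1-\xi_2\|$ is their largest distance. If $\inf_x|\bar f(x)-f_1^*(x)|>0$, then $\lim_T\mathcal E(T)>0$. With unit steps, the limiting error tends to infinity with the number of rounds.*

### 4.3 Two Gaussian Clients

Let $p_1=p_2=1/2$ and $\rho_{1,2}=\mathcal N(\pm\frac\Delta2\omega,I_d)$, where $\|\omega\|=1$ and $\Delta>0$. Write
$$z=\langle\omega,x\rangle,\qquad\theta(z)=\tanh(\Delta z/2),\qquad g=(f_1^*-f_2^*)/2 .$$
Then $a_{1,2}=1\pm\theta$, $h=\cosh^2(\Delta z/2)$ and $f^*=\bar f+\theta g$. Let $\mathcal Q_T$ be the real span of $\{e^{k\Delta z}:|k|\le T\}$. Define
$$\mathcal F_g=\inf_{T}\inf_{Q\in\mathcal Q_T}\int(Q-\theta)^2g^2\,d\rho ,$$
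and let $\mathcal F(\Delta)$ be its value for $g\equiv1$. Clearly $(\inf g^2)\mathcal F(\Delta)\le\mathcal F_g\le(\sup g^2)\mathcal F(\Delta)$.

**Theorem 2** (Height of the floor). *For $X\sim\mathcal N(\Delta/2,1)$,*
$$\mathcal F(\Delta)=\mathbb E\tanh^2\!\Big(\frac{\Delta X}2\Big)-\frac{\sum_{n\in\mathbb Z}\tanh^2(n\Delta^2)\,e^{-\Delta^2(2n^2-n)}}{\sum_{n\in\mathbb Z}e^{-\Delta^2(2n^2-n)}}\ >\ \frac{2\sqrt{2\pi}}{\Delta}\exp\Big(-\frac{\pi^2}{2\Delta^2}-\frac{\Delta^2}8\Big).$$
*The ratio of the two sides tends to one as $\Delta\to0$. Under Assumptions 1 and 2, if $g$ is constant, then $T$ rounds of (1) with*
$$\eta_t=\operatorname{sech}^2(t\Delta^2)$$
*have limiting squared error $g^2\big(\mathcal F(\Delta)+O_\Delta(e^{-\Delta^2T})\big)$.*

The expectation in this formula is the limiting squared error of DKRR for $g\equiv1$. At $\Delta=1$ it is about $0.204$, and the floor is about $0.032$. At $\Delta=2$ the values are about $0.550$ and $0.532$, so acceleration removes only about 3% of the one-shot error.

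**Theorem 3** (Duration of the floor). *In this setting, let Assumptions 1 and 2 hold and let $\inf|g|>0$. Put*
$$T_*=\exp\Big(\Delta\sqrt{\tfrac12\log(1/\lambda)}\Big).$$

*(a) Fix $\epsilon\in(0,1)$. If $T_N\to\infty$ and $T_N\le T_*^{1-\epsilon}$, then in probability*
$$\min_{f\in\mathcal V_{T_N}}\|f-f^*\|_2^2\ \longrightarrow\ \mathcal F_g>0 .$$

*(b) With Chebyshev step sizes, $T=T_*^{1+o(1)}$ rounds of (1) give $\|f^T-\hat f\|_2\le1/N$ with probability tending to one.*

Thus the best error settles at $\mathcal F_g$, stays there for $T_*^{1+o(1)}$ rounds, and then falls to the level of centralized KRR. Part (b) also holds for the $m$ clients of Corollary 1.

**Remark 1** (Origin of the floor). Newton steps produce integer powers of the likelihood ratio $e^{\Delta z}$. These powers have the same expectations under our two Gaussians as under two discrete Gaussians on the lattice $2\Delta\mathbb Z$. For constant $g$, the best protocol fits the target on this lattice and misses it in between.

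**Remark 2** (Gradient descent has no floor). For fixed $T$, global gradient descent from zero with unit steps has limiting error $\|(I-L_K)^Tf^*\|_2$, where $L_K$ is the kernel integral operator. This tends to zero because $\mathcal H_K$ is dense in $L^2(\rho)$. For large $N$, a constant number of gradient rounds therefore beats $T_*^{1-\epsilon}$ rounds of every Newton-span protocol.

## 5 Compared with Related Work

Table 1: Rounds needed to reach the centralized solution under a fixed shift.

| Work | Setting | Rounds |
|---|---|---|
| Anonymous (n.d.) | needs covariance gaps $O(\lambda)$ | no guarantee |
| Zhang & Xiao (2015); Hendrikx et al. (2020) | bounded Hessian gaps | $\tilde O(\lambda^{-1/2})$ |
| Arjevani & Shamir (2015) | worst-case quadratics, high dimension | $\Omega(\lambda^{-1/2})$ |
| Theorem 1 | Assumptions 1 and 2 | $\lambda^{-o(1)}$ |
| Theorem 3 | two Gaussian clients, Newton-span protocols | $T_*^{1+o(1)}$, tight |

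**Compared with Newton-type methods.** On quadratics, unit-step `FedNewton` is the iteration of undamped DANE (Shamir et al., 2014), GIANT (Wang et al., 2018) and Lin et al. (2020). Their guarantees rest on closeness of the local Hessians. Definition 1 also covers undamped preconditioning by one client's Hessian (Zhang & Xiao, 2015; Jordan et al., 2019). Zhang et al. (2026) identify curvature mismatch as a source of instability. The obstruction found here remains when the coefficients are chosen optimally.

**Compared with lower bounds and first-order bias.** Arjevani & Shamir (2015) treat a broader class of algorithms on specially constructed instances. Our bound concerns random samples from one fixed distribution, even for $d=1$. The error floor of FedAvg (Pathak & Wainwright, 2020; Wang, 2026) comes from a wrong fixed point. Here the fixed point is correct for every $N$.

**Compared with classical analysis.** Several of our ideas are borrowed.

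- The link between conjugate gradients and moments goes back to Hestenes & Stiefel (1952). Caruso & Michelangeli (2021) study Krylov solvability for unbounded operators.
- Ratios of coefficients govern preconditioned spectra in elliptic problems (Gergelits et al., 2019). Regularized inverse covariances estimate density ratios (Kanamori et al., 2012).
- Log-normal indeterminacy is due to Stieltjes (1894). Its lattice solutions and Laurent polynomials are classical (Leipnik, 1981; Cooper et al., 1990).
- Our logarithmic-integral arguments follow Krein (see Koosis, 1988).

To our knowledge, the reduction of a federated algorithm to this theory, the statistical floor and its sharp duration are new.

## 6 Conclusion and Future Work

Under a fixed shift, the large-sample accuracy of accelerated `FedNewton` is decided by a moment problem. For two Gaussian clients we found both the height and the duration of the resulting floor.

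Our results are asymptotic in $N$, with $m$ and $d$ fixed. They do not cover the Gaussian kernel, or protocols that add plain gradient steps or extra damping. The sharp duration for more than two clients remains open.

## A Proofs

### A.1 Preliminaries

Throughout, $N$ is large and the exponent $c>0$ may decrease from line to line. Constants do not depend on $N$, and the quantities $o(1)$ and $N^{o(1)}$ are deterministic. We write $\|\psi\|_{BL}=\|\psi\|_\infty+\operatorname{Lip}(\psi)$ and $L=\log(1/\lambda)$.

Let $C_j=\mathbb E\hat C_j$, $H_j=C_j+\lambda I$ and $H=\sum_jp_jH_j$. For $u\in\mathcal H_K$ and $\psi\in L^2(\rho)$, set
$$\|u\|_\lambda^2=\langle u,Hu\rangle_K=\|u\|_2^2+\lambda\|u\|_K^2,\qquad D(u,\psi)^2=\|u-\psi\|_2^2+\lambda\|u\|_K^2 .$$
Then $D$ is a seminorm on pairs, and $D(u,0)=\|u\|_\lambda$.

**Lemma 1.** *Let $s_\lambda=\min\{s\ge1:\rho(h>s)\le\lambda\}$ and $\Lambda=4s_\lambda/\min_jp_j$. Then $\Lambda=N^{o(1)}$. With probability tending to one, for all $j,u,v$,*
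$$|\langle(\hat H_j-H_j)u,v\rangle_K|\le N^{-c}\|u\|_\lambda\|v\|_\lambda,\qquad\Big|\langle\hat b_j,v\rangle_K-\int a_jf_j^*v\,d\rho\Big|\le N^{-c}\|v\|_\lambda,$$
*and $H\preceq\Lambda\hat H_j$.*

*Proof.* Since $h$ has all moments, Markov's inequality gives $s_\lambda=\lambda^{-o(1)}$.

We use the operator Bernstein inequality (Minsker, 2017). Let $X_1,\dots,X_n$ be i.i.d., centered and self-adjoint, with $\|X_i\|\le U$ and $\mathbb EX_i^2\preceq V$. With probability at least $1-\delta$, their average has norm $\lesssim U\ell/n+\sqrt{\|V\|\ell/n}$, where $\ell=\log(2\operatorname{tr}V/(\delta\|V\|))$.

Apply this to $H_j^{-1/2}(\hat C_j-C_j)H_j^{-1/2}$ with $U=1/\lambda$, $V=\lambda^{-1}H_j^{-1}C_j$ and $\delta=1/N$. The norm is $O(\sqrt{\log N/(N\lambda)})$. Since $H_j\preceq H/p_j$, the first bound follows, and also $H_j\preceq2\hat H_j$.

The second bound follows from $\mathbb E\|H^{-1/2}(\hat b_j-\mathbb E\hat b_j)\|_K^2\lesssim1/(N\lambda)$. Finally, $a_j\ge p_j/s_\lambda$ on $\{h\le s_\lambda\}$, so $H\preceq(s_\lambda/p_j)C_j+2\lambda I\preceq\Lambda\hat H_j$. ∎

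From now on we work on this event. The inner product $\langle u,v\rangle_N=\langle u,\hat Hv\rangle_K$ then satisfies $\|u\|_N=(1+o(1))\|u\|_\lambda$. Since $\langle H_ju,v\rangle_K=\int a_juv\,d\rho+\lambda\langle u,v\rangle_K$, we also have
$$\Big|\langle\hat H_ju,v\rangle_K-\int a_j\psi v\,d\rho\Big|\lesssim\big(D(u,\psi)+N^{-c}\|\psi\|_2\big)\|v\|_\lambda.\tag{2}$$

Write $u\rightsquigarrow\psi$ if $D(u,\psi)\lesssim N^{-c}$. Let $\mathcal G$ consist of the functions $h^k\psi_0$ with $k\ge0$ and $\|\psi_0\|_{BL}<\infty$. The functions $1/h$, $a_j$ and $1/(a_jh)$ are bounded and Lipschitz. Hence $\mathcal G$ is a vector space that is closed under multiplication by $a_j^{\pm1}$.

**Lemma 2.** *For every bounded Lipschitz $\psi$ there is $u$ with $D(u,\psi)\lesssim N^{-c}\|\psi\|_{BL}$, uniformly in $\psi$. For every fixed $\psi\in\mathcal G$ there is $u\rightsquigarrow\psi$.*

*Proof.* Multiply $\psi$ by a 1-Lipschitz cutoff that equals one for $\|x\|\le1/\delta$ and zero for $\|x\|\ge1/\delta+1$. Then mollify at scale $\delta$. The result $u$ satisfies
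$$\|u-\psi\|_2\lesssim\sqrt\delta\,\|\psi\|_{BL},\qquad\|u\|_K\lesssim\delta^{-\tau-d/2}\|\psi\|_\infty.$$
Choose $\delta^{2\tau+d+1}=\lambda$.

For $h^k\psi_0$, first replace $h$ by $\min(h,s)$. This costs $O(1/s)$ in $L^2(\rho)$ and gives BL norm $O(s^k)$. Take $s$ to be a small power of $N$. ∎

**Lemma 3.** *We have $\hat f_j\rightsquigarrow f_j^*$ and $\hat f\rightsquigarrow f^*$. If $u\rightsquigarrow\psi\in\mathcal G$, then $\hat H_j^{-1}\hat H_ku\rightsquigarrow(a_k/a_j)\psi$.*

*Proof.* Choose $u'\rightsquigarrow(a_k/a_j)\psi$. By (2), $\|H^{-1/2}(\hat H_ku-\hat H_ju')\|_K\lesssim N^{-c}$. Therefore
$$\|\hat H_j^{-1}\hat H_ku-u'\|_\lambda\lesssim\Lambda N^{-c},$$
which is polynomially small. The other two claims follow in the same way. Compare $\hat b_j$ with $\hat H_ju'$ for $u'\rightsquigarrow f_j^*$, and $\hat b$ with $\hat Hu'$ for $u'\rightsquigarrow f^*$. ∎

### A.2 Reduction to the Moment Problem

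*Proof of Theorem 1.* Lemma 3 and $\sum_kp_ka_k=1$ give $A^k\hat e\rightsquigarrow h^ke$ for each fixed $k$. This proves (a).

The minimum in (b) is the squared $L^2(\rho)$ distance from $f^0-f^*$ to $\operatorname{span}\{A^k\hat e:1\le k\le T\}$. The limits $he,\dots,h^Te$ are linearly independent because $\mu$ has infinite support. Hence this squared distance converges to $\mathcal E(T)$.

We now use a classical fact (Akhiezer, 1965, Chapter 2). For a measure with all moments and infinite support, $\lim_T\mathcal E(T)$ is the largest mass at $0$ among positive measures on $\mathbb R$ with those moments. This mass is positive if the measure is indeterminate. If $\mu$ is determinate, the limit is $\mu(\{0\})=0$.

For (c), $A$ is self-adjoint for $\langle\cdot,\cdot\rangle_N$. Its spectrum lies in $[1,2\Lambda]$, by operator convexity of the inverse and Lemma 1. Let the $1/\eta_t$ be the $T$ Chebyshev nodes of this interval. Then
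$$\|f^T-\hat f\|_N\le2e^{-2T/\sqrt{2\Lambda}}\|\hat e\|_N .$$
Since $\|\hat e\|_N\lesssim1$, it suffices to take $T=\lceil\sqrt{2\Lambda}\log N\rceil$. ∎

*Proof of Corollary 1.* Let $\omega=(\xi_1-\xi_2)/\Delta$ and consider the tube
$$\{z\omega+x':\ z\ge z_0,\ x'\perp\omega,\ \|x'\|\le1\}.$$
We have $\langle\xi_1-\xi_j,\omega\rangle>0$ for $j\ne1$, so $p_1a_1\to1$ along the tube. Thus $|e|$ is bounded below there if $z_0$ is large.

Since $h=\sum_{j,k}p_jp_k\,d\rho_k/d\rho_j$, the function $\log h$ is $\Delta$-Lipschitz and at least $\Delta z-O(1)$. On each line of the tube it takes every large value $\ell$, and only at points with $z\lesssim\ell$. It expands length by at most a factor $\Delta$. Consequently, for some constants $s_0,c_1$,
$$\mu(ds)\ge W(s)\,ds\quad\text{on }[s_0,\infty),\qquad W(s)=e^{-c_1\log^2s}.$$
This already implies divergence with unit steps.

Put $s(y)=s_0(1+y^2)$ and $w(y)=\pi(1+y^2)s_0|y|W(s(y))$. Let $\Gamma$ be the standard Cauchy law. If $q(0)=1$, the Poisson inequality at $y=i$ gives $\int\log|q(s(y))|\,d\Gamma\ge0$. By Jensen's inequality,
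$$\int q^2d\mu\ge\int q(s(y))^2w(y)\,d\Gamma\ge\exp\int\log w\,d\Gamma>0.\qquad∎$$

### A.3 Computing the Floor

*Proof of Theorem 2.* We identify the input laws with their $z$-marginals. Let $\tilde\rho_{1,2}$ be the probability measures on $2\Delta\mathbb Z$ with weights proportional to $e^{-(z\mp\Delta/2)^2/2}$, and let $\tilde\rho$ be their average. For every integer $k$,
$$e^{k\Delta z}e^{-(z-\Delta/2)^2/2}=e^{(k^2+k)\Delta^2/2}e^{-(z-(k+1/2)\Delta)^2/2}.$$
Modulo $2\Delta$, the center $(k+\frac12)\Delta$ equals $\pm\Delta/2$. So the lattice sum of the last factor does not depend on $k$. Hence $\rho_1$ and $\tilde\rho_1$ give the same integral to every $e^{k\Delta z}$, and by symmetry so do $\rho_2$ and $\tilde\rho_2$.

Also $\theta\,d\rho=\frac12(d\rho_1-d\rho_2)$, and the same identity holds for the lattice measures. Expanding the square, we obtain for all $Q\in\mathcal Q_T$
$$\int(Q-\theta)^2d\rho=\int(Q-\theta)^2d\tilde\rho+\int\theta^2d\rho-\int\theta^2d\tilde\rho.\tag{3}$$

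Take $q_T(s)=\prod_{t=1}^T(1-s\operatorname{sech}^2(t\Delta^2))$ and $Q=(1-q_T(h))\theta$. Then $Q\in\mathcal Q_T$, because $h\theta=\frac12\sinh(\Delta z)$. The function $\theta-Q=q_T(h)\theta$ vanishes at $z=2n\Delta$ for $|n|\le T$. For $|n|>T$ its modulus is at most $\prod_{t\le T}e^{2(|n|-t)\Delta^2}$. Thus
$$\int(Q-\theta)^2d\tilde\rho\lesssim\sum_{n>T}e^{\Delta^2[-2(n-T)^2+(n-T)-T]}\lesssim e^{-\Delta^2T}.$$
Together with (3) and Theorem 1(a), this proves the formula and the claim about the step sizes.

For the inequality, let $\varphi$ be the standard normal density, $\Phi(z)=\varphi(z)\operatorname{sech}(\Delta z/2)$ and $\Phi_k=\int\Phi(z)e^{ik\pi z/\Delta}dz$. The density of $\rho$ is $e^{-\Delta^2/8}\varphi(z)\cosh(\Delta z/2)$, and $1-\theta^2=\operatorname{sech}^2(\Delta z/2)$. Poisson summation gives
$$\mathcal F(\Delta)=e^{-\Delta^2/8}\Big(\frac1\Theta\sum_{k\in\mathbb Z}\Phi_k-\Phi_0\Big),\qquad\Theta=\sum_{k\in\mathbb Z}(-1)^ke^{-2k^2\pi^2/\Delta^2}\in(0,1).$$
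Both factors of $\Phi$ have positive Fourier transforms, so every $\Phi_k$ is positive. Hence $\mathcal F(\Delta)>2e^{-\Delta^2/8}\Phi_1$.

To compute $\Phi_1$, move the contour to $\operatorname{Im}z=\pi/\Delta$. There the integrand is $e^{-\pi^2/(2\Delta^2)}\varphi(x)/(i\sinh(\Delta x/2))$, which is odd in $x$. Only the half residue remains:
$$\Phi_1=\frac{\sqrt{2\pi}}\Delta e^{-\pi^2/(2\Delta^2)}.$$
For $k\ge2$, moving the contour to $\operatorname{Im}z=2\pi/\Delta$ gives
$$\Phi_k\le\frac{2\sqrt{2\pi}}\Delta e^{-(k-1/2)\pi^2/\Delta^2}+e^{-(2k-2)\pi^2/\Delta^2}.$$
As $\Delta\to0$, the sum of these terms and $1-\Theta$ are both $o(\Phi_1)$. ∎

### A.4 Estimating the Empirical Spectrum

We now work in the setting of Theorem 3. Let $B=\frac12\hat H^{-1}(\hat C_1-\hat C_2)$. It is self-adjoint for $\langle\cdot,\cdot\rangle_N$ and has rank at most $N$. Its spectrum lies in $(-1,1)$, since $I\pm B=\hat H^{-1}\hat H_{1,2}$.

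Define $Z$ by $B=\theta(Z)$. Then $R=e^{\Delta Z}$ and $\hat f=f^0+B\hat g$, so
$$\mathcal V_T=\{\hat f+(Q-\theta)(Z)\hat g:\ Q\in\mathcal Q_T\}.\tag{4}$$
Let $\nu_N$ be the spectral measure of $Z$ at $\hat g$. Let $\nu$ be the $z$-marginal of $g^2d\rho$, which is comparable to the $z$-marginal of $\rho$.

**Lemma 4.** *Uniformly over Lipschitz $F:[-1,1]\to\mathbb R$ and $v\in\mathcal H_K$,*
$$\Big|\langle F(B)\hat g,v\rangle_N-\int F(\theta)gv\,d\rho\Big|\lesssim N^{-c}\|F\|_{BL}\|v\|_N,\qquad\Big|\int F(\theta)\,d(\nu_N-\nu)\Big|\lesssim N^{-c}\|F\|_{BL}.$$

*Proof.* Given a bounded Lipschitz $\psi$, approximate $\theta\psi$ by some $u'$ using Lemma 2. Comparing $\frac12(\hat H_1-\hat H_2)u$ with $\hat Hu'$ through (2) gives
$$D(Bu,\theta\psi)\lesssim D(u,\psi)+N^{-c}\|\psi\|_{BL}.\tag{5}$$

Let $\mathsf T_k,\mathsf U_k$ be the Chebyshev polynomials of the two kinds. Put $\psi_k=\mathsf T_k(\theta)g$, so that $\|\psi_k\|_{BL}\lesssim(k+1)^2$. Take $u_0=\hat g$, $u_1=B\hat g$, and for $k\ge2$ take $u_k$ from Lemma 2. Then $D(u_k,\psi_k)\lesssim N^{-c}(k+1)^2$ for all $k$.

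The $\psi_k$ obey the Chebyshev recurrence. By (5), the defects $r_k=u_{k+1}-2Bu_k+u_{k-1}$ satisfy $\|r_k\|_N\lesssim N^{-c}k^2$. Solving the recurrence gives
$$u_k-\mathsf T_k(B)\hat g=\sum_{i=1}^{k-1}\mathsf U_{k-1-i}(B)r_i .$$
Since $|\mathsf U_k|\le k+1$ on $[-1,1]$, we get $D(\mathsf T_k(B)\hat g,\psi_k)\lesssim N^{-c}(k+1)^4$.

By Jackson's theorem, $F$ is uniformly within $O(\|F\|_{BL}/n)$ of a polynomial of degree $n$. Its Chebyshev coefficients are $O(\|F\|_{BL})$. Therefore
$$D(F(B)\hat g,F(\theta)g)\lesssim(n^{-1}+N^{-c}n^5)\|F\|_{BL}.$$
Choose $n=\lceil N^{c/6}\rceil$ and apply (2) to get the first bound. Taking $v=\hat g$ gives the second. ∎

Lemma 4 gives no lower bound far in the tails, where $\nu$ is polynomially small. There we use the label noise.

**Lemma 5.** *Let $z_*=(1-\epsilon/2)\sqrt{2L}$. With probability tending to one, every interval of length $N^{-c}$ in $\{1\le|z|\le z_*\}$ contains an atom of $\nu_N$ of mass at least $N^{-4}$.*

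*Proof.* Fix $|z_0|\le z_*$. Let $u$ be a fixed smooth bump, rescaled to radius $\delta=\lambda^{\epsilon/(4\tau+4)}$ and centered at $z_0\omega$. The density of $\rho$ on its support is at least $\lambda^{1-\epsilon/2}$. Hence
$$\lambda\|u\|_K^2\lesssim\lambda\delta^{d-2\tau}\lesssim\delta^2\|u\|_2^2 .$$
By Lemma 1, for every $v$,
$$|\langle(B-\theta(z_0))u,v\rangle_N|\le\Big|\int(\theta-\theta(z_0))uv\,d\rho\Big|+\lambda|\langle u,v\rangle_K|+2N^{-c}\|u\|_\lambda\|v\|_\lambda .$$
The right side is $O((\delta+N^{-c})\|u\|_N\|v\|_N)$. So $B$ has an eigenvalue polynomially close to $\theta(z_0)$. Since $\theta'\ge N^{-o(1)}$ on $[-z_*-1,z_*+1]$, the eigenvalues of $Z$ meet every interval in the statement.

Condition on the inputs and fix an orthonormal eigenbasis of the range of $B$. Let $v$ be a member with eigenvalue $b$, where $|b|\ge\theta(1)$. Then
$$\langle\hat g,v\rangle_N=\frac{\langle\hat b_1,v\rangle_K}{2(1+b)}-\frac{\langle\hat b_2,v\rangle_K}{2(1-b)}.$$
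This is Gaussian with variance at least $\sigma^2\langle v,\hat Cv\rangle_K/(4N)\ge\sigma^2|b|/(4N)$. Its modulus is below $N^{-2}$ with probability $O(N^{-3/2})$. A union bound over at most $N$ eigenvectors finishes the proof. ∎

### A.5 Duration of the Floor

For $T\ge1$, $Q\in\mathcal Q_T$ and a compact interval $J$ of length at least one,
$$\max_J|Q'|\lesssim T^3\max_J|Q|,\qquad|Q(z)|\le e^{O(T(1+\operatorname{dist}(z,J)))}\max_J|Q|.\tag{6}$$
To see this, write $Q=e^{-T\Delta z}P(e^{\Delta z})$ with $\deg P\le2T$. Apply Markov's polynomial inequality to $P$ on the image of $[0,1/T]$, and Chebyshev's growth bound on the image of $[0,1]$. Then use the invariance of $\mathcal Q_T$ under translation and reflection.

**Lemma 6.** *Let $z_1=L^{1/4}$, $1\le T\le T_*^{1-\epsilon}$ and $Q\in\mathcal Q_T$. Put $E=Q-\theta$ and $v=E(Z)\hat g$, and suppose $\|v\|_2\lesssim1$. On the events of Lemmas 1 and 5, uniformly over such $Q$,*
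$$\int_{|z|\le z_1}E^2d\nu\le\|v\|_2^2+o(1),\qquad\int_{|z|>z_1}\log^+|Q(z)|\,e^{-\Delta|z|/2}dz=o(1).$$

*Proof.* Let $J=[-z_1-1,z_1+1]$ and $M=1+\max_J|Q|$. Let $\chi$ be the piecewise linear cutoff that equals one on $[-z_1,z_1]$ and zero outside $J$. Regard $\chi E$, $\chi E^2$ and $\chi\theta^2E^2$ as functions of $\theta$. By (6), the first has BL norm at most $N^{o(1)}M$, and the other two at most $N^{o(1)}M^2$.

*Step 1: $M$ and $\|v\|_N$ are at most $N^{o(1)}$.* Cauchy–Schwarz gives $|\langle Bv,w\rangle_N|\le\langle v,\hat Cv\rangle_K^{1/2}\|w\|_N$ for all $w$. By Lemma 1,
$$\|Bv\|_N^2\le\|v\|_2^2+N^{-c}\|v\|_N^2 .$$
Since $\theta^2\ge1/2$ outside $J$, we also have $\|v\|_N^2\le M^2\|\hat g\|_N^2+2\|Bv\|_N^2$. Together these give $\|v\|_N\lesssim M$. Lemma 4 now yields
$$\int\chi\theta^2E^2d\nu\le\|Bv\|_N^2+N^{-c}M^2\lesssim1+N^{-c}M^2 .$$
If $M\ge9$, then (6) gives $|E|\ge M/3$ on a subinterval of $J$ of length $\gtrsim T^{-3}$. That subinterval has $\chi\theta^2\nu$-mass at least $N^{-o(1)}$. Hence $M\le N^{o(1)}$.

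*Step 2: the first bound.* By both parts of Lemma 4,
$$\int\chi E^2d\nu=\langle(\chi E)(Z)\hat g,v\rangle_N+o(1)=\int\chi Egv\,d\rho+o(1).$$
The last integral is at most $\frac12\int\chi E^2d\nu+\frac12\|v\|_2^2$. Rearranging gives the claim.

*Step 3: the second bound.* At each atom from Lemma 5 we have $|E|\le N^2\|v\|_N$, so $|Q|\le N^3$. Since $T^3N^{-c}\to0$, the first part of (6) gives $|Q|\le2N^3$ on $\{1\le|z|\le z_*\}$. Beyond $z_*$ we use the second part. The integral is then at most a constant times
$$Le^{-\Delta z_1/2}+Te^{-\Delta z_*/2}\le Le^{-\Delta L^{1/4}/2}+T_*^{-\epsilon/2}=o(1).\qquad∎$$

**Lemma 7.** *Let $Q_n\in\bigcup_T\mathcal Q_T$ and $z_n\to\infty$. If $\int_{|z|>z_n}\log^+|Q_n|\,e^{-\Delta|z|/2}dz\to0$, then*
$$\liminf_n\int_{|z|\le z_n}(Q_n-\theta)^2d\nu\ge\mathcal F_g .$$

*Proof.* We may assume that the lower limit is finite, and pass to a subsequence attaining it. Fix $\xi\in\{\pm\Delta/2\}$ and the strip $\Sigma=\{0<\operatorname{Im}\zeta<2\pi/\Delta\}$. The entire function
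$$G_n(\zeta)=Q_n(\zeta)e^{-(\zeta-\xi)^2/4}$$
is bounded on $\Sigma$. On $\partial\Sigma$, let $G_n^\flat$ be $|G_n|$ with $Q_n$ replaced by $1$ where $|\operatorname{Re}\zeta|>z_n$. Since $Q_n$ has period $2\pi i/\Delta$, we have $\int_{\partial\Sigma}(G_n^\flat)^2\lesssim1$.

Let $\Pi_\zeta$ be the harmonic measure of $\Sigma$ at $\zeta$. At horizontal distance $s\ge1$ from $\zeta$, its density is $O(e^{-\Delta s/2})$. Subharmonicity and the hypothesis give, uniformly on bounded subsets of $\Sigma$,
$$\log|G_n(\zeta)|\le\int\log G_n^\flat\,d\Pi_\zeta+o(1).$$
By Jensen's inequality, $|G_n(\zeta)|^2\le(1+o(1))\int(G_n^\flat)^2d\Pi_\zeta$. Integrate over $\zeta=x+iy$, using the horizontal translation invariance of $\Pi$. For every $\varrho$, with a constant independent of $\varrho$,
$$\limsup_n\int_{-\varrho}^{\varrho}\int_0^{2\pi/\Delta}|Q_n(x+iy)|^2e^{-(x-\xi)^2/2}\,dy\,dx\lesssim1.\tag{7}$$

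By periodicity, the $Q_n$ are bounded in $L^2_{\rm loc}(\mathbb C)$, so they form a normal family. A subsequence converges locally uniformly to a periodic entire function $Q(\zeta)=\sum_{k\in\mathbb Z}\alpha_ke^{k\Delta\zeta}$ with real coefficients. Parseval's identity in $y$ and (7) give
$$\sum_k\alpha_k^2\|e^{k\Delta z}\|_{L^2(\rho_j)}^2<\infty,\qquad j=1,2 .$$
The normalized exponentials have Gram matrix $(e^{-(k-l)^2\Delta^2/2})_{k,l}$ in each $L^2(\rho_j)$. This matrix is bounded on $\ell^2$. So the series converges in both spaces, and hence in $L^2(\nu)$. It follows that $\int(Q-\theta)^2d\nu\ge\mathcal F_g$, and Fatou's lemma completes the proof. ∎

*Proof of Theorem 3.* For a fixed $Q$, Lemma 3 gives $f^0+Q(Z)\hat g\rightsquigarrow\bar f+Qg$. The squared error of this model tends to $\int(Q-\theta)^2d\nu$. Since $T_N\to\infty$, the minimum in (a) is at most $\mathcal F_g+o(1)$.

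Conversely, write a minimizer as $\hat f+v$ using (4). Its error is at most that of $f^0$, so $\|v\|_2\lesssim1$. Its squared error is $\|v\|_2^2+o(1)$, because $\hat f\rightsquigarrow f^*$.

Fix $\eta>0$. Suppose that for infinitely many $N$, some outcome in the events of Lemmas 1 and 5 had minimum at most $\mathcal F_g-\eta$. Lemma 6 would then give a sequence of functions $Q$ contradicting Lemma 7. These events have probability tending to one, which proves (a).

For (b), any fixed number of Gaussian clients with largest mean distance $\Delta$ satisfy
$$h(x)\lesssim e^{\Delta\|x\|},\qquad\rho(\|x\|>s)=e^{-(1+o(1))s^2/2}\quad(s\to\infty).$$
Hence $\Lambda\le\exp((1+o(1))\Delta\sqrt{2L})=T_*^{2+o(1)}$. The proof of Theorem 1(c) uses $\lceil\sqrt{2\Lambda}\log N\rceil\le T_*^{1+o(1)}$ rounds. ∎
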